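# Extrapolating the marginal distribution of a long-memory moving average from the data in one interval

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a moving average with square-summable weights $a_k$ and independent, identically distributed innovations of finite, positive variance. Suppose that its values are recorded only when they fall in a fixed bounded interval. No smoothness is assumed. For given weights, the part of the marginal law inside the interval determines the whole law, whatever the mean and the innovation distribution, if and only if $\sum|a_k|=\infty$. For regularly varying weights of index $-\beta$, $\frac12<\beta<1$, we estimate the density on any bounded set with the same first-order mean integrated squared error as a complete-data kernel estimator. Suppose in addition that the weights are nonnegative and $O(|k|^{-\beta})$, and that the spectrum is bounded away from zero. Then, over a class of innovations defined by moment bounds, polynomial convergence rates are attainable out to distance $(\log n)^\gamma$ when $\gamma<1-\beta$, and by no estimator when $\gamma>1-\beta$.

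## 1. Introduction

Long-range dependence is usually counted as a cost in density estimation. Let

$$X_j=\mu+\sum_{k=-\infty}^{\infty}a_k\,\xi_{k+j},\tag{1.1}$$

where $0<\sum a_k^2<\infty$ and the $\xi_k$ are independent and identically distributed, with mean zero and variance $0<\sigma^2<\infty$. Hall and Hart [7] studied kernel estimators of the marginal density $f$. Under regularity conditions they showed that dependence adds the term

$$E(\bar X-\mu)^2\int (f')^2\tag{1.2}$$

to the mean integrated squared error, where $\bar X$ is the mean of $X_1,\dots,X_n$. For Gaussian data with a suitably regular covariance, they proved that no estimator escapes a ceiling of this order. Finer asymptotic theory was later given by Ho and Hsing [8] and by Wu and Mielniczuk [16].

Hall and Hart also noticed that $f$ can be infinitely differentiable even when the innovations take only two values. Under short memory, the convolution structure behind this fact leads to root-$n$ consistent estimators (Schick and Wefelmeyer [13]). Under long memory the ceiling appears to leave nothing to be gained from it.

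We show that there is a gain of another kind: most of the observations become unnecessary. Fix a bounded open interval $I$, called the *window*, and suppose that $X_j$ is measured only when it lies in $I$, as with an instrument of limited range. For independent data, the shape of the distribution outside $I$ is then not identifiable without further assumptions.

In Sect. 2 we prove that, for given weights in (1.1), the restriction to $I$ identifies the marginal law exactly when $\sum|a_k|=\infty$. For regularly varying weights of index $-\beta\in(-1,-\frac12)$, and more generally, we then construct an estimator that attains (1.2), with the same constant, over slowly expanding intervals. It requires no knowledge of the weights or of the innovation distribution, and the fixed window may be arbitrarily short. In Sect. 3 we ask how far any estimator can reach. For nonnegative weights satisfying mild further conditions, polynomial minimax rates end at distance $(\log n)^{1-\beta+o(1)}$.

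Several ingredients have a history. Analyticity of special infinite convolutions goes back to Jessen and Wintner [11]. Convolutions of uniform laws with summable lengths supply the standard examples in the Denjoy–Carleman theorem [9, Sect. 1.3]. Continuation of distribution functions, particularly infinitely divisible ones from a half-line, is treated in [12]. Our uniqueness proof rests on a theorem of de Branges [1].

Extrapolation from independent censored or truncated data, under an *assumption* of analyticity or similar smoothness, was studied by Ibragimov [10] and Daskalakis et al. [2]. Polynomial extrapolation of noisy analytic functions is analysed in [3], and our estimator is of that familiar type. The contributions here are the exact criterion on the weights, valid for every innovation law, the absence of any first-order loss, and the range of extrapolation for dependent data.

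All proofs are collected in Sect. 4.

## 2. Identification and estimation from a window

By the *record* we mean the sequence that gives, for each $j\le n$, the value of $X_j$ if $X_j\in I$, and otherwise the side of $I$ on which $X_j$ lies. Our impossibility results allow an estimator to use the whole record. The estimators we construct use only $n$ and the unordered values in $I$.

Define

$$v(t)=\sum_{k:\,|a_k|\le 1/t}a_k^2,\qquad\text{so that}\qquad\int_0^\infty v(t)\,dt=\sum_k|a_k|.\tag{2.1}$$

This function appears in condition (4.19) of [7], where it is used to prove smoothness of $f$.

**Theorem 2.1.** *Fix the weights $\{a_k\}$ and the window $I$.*

*(i) Suppose that $\sum|a_k|=\infty$. Let $P$ and $P'$ be the marginal laws of two processes (1.1) with these weights, and with arbitrary means and innovation laws. If $P=cP'$ on $I$ for a constant $c\ge0$, then $P=P'$. The same holds for two different weight sequences if their functions $v,v'$ satisfy $\int_0^\infty\min(v,v')=\infty$.*

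*(ii) Suppose that $\sum|a_k|<\infty$. There are a mean $\mu$ and two symmetric innovation laws, with compactly supported $C^\infty$ densities, whose marginal densities are different but equal the same positive constant on $I$.*

*(iii) There is an estimator of the marginal law, based on the record and the weights, that converges weakly in probability for every $\mu$ and every innovation law, if and only if $\sum|a_k|=\infty$.*

*Remark 2.1.* Let $r(j)=\operatorname{cov}(X_0,X_j)$. If $\sum|r(j)|=\infty$ then $\sum|a_k|=\infty$, and for nonnegative weights the two conditions are equivalent. Thus (i) applies to every moving average with nonsummable covariances. The case $c=0$ shows that every window has positive probability. General $c$ covers truncated sampling, in which the number of lost observations is unknown.

*Remark 2.2.* Part (i) does not require a density to exist. Take $\xi_k=\pm1$, and let $L_i$ of the weights equal $1/L_i$, for $i\ge1$. The first $i$ groups produce at most $\prod_{l\le i}(L_l+1)$ values, and the remainder has variance $\sum_{l>i}L_l^{-1}$. If $L_i$ grows fast enough the marginal law is singular, although $\sum|a_k|=\infty$.

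We turn to convergence rates. Write $a_1^*\ge a_2^*\ge\cdots$ for the numbers $|a_k|$ in decreasing order, and assume that

$$a_k^*=k^{-\beta+o(1)}\quad\text{for some }\tfrac12\le\beta<1.\tag{2.2}$$

Put $d=1-\beta$. By Lemma 4.2 and its proof, a smooth density $f$ then exists, and $v(t)\ge1/t$ for large $t$. Hence Theorem 2.1(i) gives identification over all weights satisfying (2.2), with $\beta$ unknown.

After an affine change of scale we may take $I=(-1,1)$. Fix a $C^\infty$ probability density $\kappa$, compactly supported in $I$ and positive on $[-\frac12,\frac12]$. Let $p_0,p_1,\dots$ be its orthonormal polynomials, and define

$$\tilde f(x)=\frac1n\sum_{j=1}^nK_N(x,X_j),\qquad K_N(x,y)=\kappa(y)\sum_{l=0}^{N-1}p_l(x)p_l(y).$$

Observations outside $I$ contribute nothing to $\tilde f$. We compare it with the complete-data kernel estimator

$$\hat f(x)=\frac1n\sum_{j=1}^n\frac{\sin\{T(x-X_j)\}}{\pi(x-X_j)},\qquad T=\log n .$$

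**Theorem 2.2.** *Assume (2.2), and let $0<\varepsilon<d$. There is a constant $C$ such that for all $n\ge2$, $N\ge1$ and $R\ge1$,*

$$\sup_{|x|\le R}E\{\tilde f(x)-\hat f(x)\}^2\le (CR)^{2N}\big\{n^{-1+\varepsilon}+N^{-2(d-\varepsilon)N}\big\}.\tag{2.3}$$

*In particular, if*

$$N=\big\lceil \log n/(\log\log n)^{1/2}\big\rceil,\qquad 0\le\log R_n=o\{(\log\log n)^{1/2}\},\tag{2.4}$$

*then the left-hand side of (2.3), with $R=R_n$, is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

The window therefore reproduces the complete-data estimator at almost the parametric rate, however slowly that estimator itself converges. When the ceiling is polynomially larger than $n^{-1}$, the discrepancy is of smaller order.

**Theorem 2.3.** *Assume (2.2) and (2.4). Suppose that the negative weights are summable, and that $\operatorname{var}(\bar X)\ge n^{-\alpha}$ for some $\alpha<1$ and all large $n$. Then*

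$$\sup_{|x|\le R_n}E\{\tilde f(x)-f(x)+(\bar X-\mu)f'(x)\}^2=o\{\operatorname{var}(\bar X)\}.\tag{2.5}$$

*If also $R_n\to\infty$, then*

$$\int_{-R_n}^{R_n}E(\tilde f-f)^2\sim E(\bar X-\mu)^2\int_{-\infty}^{\infty}(f')^2 .\tag{2.6}$$

*Both statements hold with $\hat f$ in place of $\tilde f$.*

*Remark 2.3.* The conditions hold for one-sided or symmetric square-summable weights that are regularly varying with index $-\beta$, $\frac12\le\beta<1$. This includes fractional ARIMA processes with $0<d<\frac12$. Only a finite variance is required of the innovations, which may be discrete.

*Remark 2.4.* Extrapolation magnifies errors, so it may be surprising that the constant in (2.6) is unchanged. The reason is that the dominant random error, $-(\bar X-\mu)f'$, is as smooth as $f$ and is extrapolated faithfully along with it. Only an error of size about $n^{-1/2}$ is magnified, and only by a factor $n^{o(1)}$. That factor can be very large at practical sample sizes, and we make no claim about finite-sample performance.

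## 3. Optimality and the range of extrapolation

In this section the weights are fixed and may be known. We assume (2.2) with $\frac12<\beta<1$, together with

$$0\le a_k\le C(1+|k|)^{-\beta},\qquad \operatorname*{ess\,inf}_{\lambda}\Big|\sum_ka_ke^{ik\lambda}\Big|>0.\tag{3.1}$$

The fractional ARIMA$(0,d,0)$ weights are an example. Let $\mathcal G_A$ be the class of processes (1.1) with these weights, arbitrary $\mu$, $\sigma^2\ge1$ and $E\xi_0^4\le A$. Define

$$\mathcal R_n(\gamma)=\inf_{\check f}\ \sup_{\mathcal G_A}\int_{|x|\le(\log n)^\gamma}E(\check f-f)^2,$$

where the infimum is over all estimators based on the record.

**Theorem 3.1.** *Assume (2.2) with $\frac12<\beta<1$, and (3.1). There is a constant $A_0\ge3$, depending only on $\beta$, such that the following hold for $A\ge A_0$.*

*(i) If $0<\gamma<d$, then $\mathcal R_n(\gamma)=O(n^{2d-1}+n^{-1+\gamma/d+\varepsilon})$ for every $\varepsilon>0$.*

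*(ii) If $\gamma>d$, then $n^\varepsilon\mathcal R_n(\gamma)\to\infty$ for every $\varepsilon>0$.*

*Remark 3.1.* The bound in (i) is attained by $\tilde f$ with $N=\lceil\log n/(2d\log\log n)\rceil$. For fractional ARIMA$(0,d,0)$ weights and $\gamma<2d^2$, it gives the exact minimax order $n^{2d-1}$. The matching lower bound is Theorem 3.2 of [7], whose proof uses only the error on $[-1,1]$ and allows complete data.

*Remark 3.2.* By (ii), no estimator based on the record has a polynomial rate over the whole line, uniformly on $\mathcal G_A$. Some restriction on the range of integration is therefore unavoidable. The times and lengths of the excursions from $I$, which $\tilde f$ ignores, do not change the critical exponent $d$.

*Remark 3.3.* We have not determined the exact order of $\mathcal R_n(\gamma)$ for $2d^2\le\gamma\le d$. Nor do we know whether Theorem 2.1(i) holds for two arbitrary, different nonsummable weight sequences.

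## 4. Proofs

The letters $C$ and $c$ denote positive constants whose values may change. Let $\chi$ and $\varphi$ be the characteristic functions of $\xi_0$ and $X_0$. Since $|\chi(s)|^2=1-\sigma^2s^2+o(s^2)$, for every sufficiently large integer $m$ we have

$$|\chi(s)|\le e^{-s^2/m}\quad(|s|\le1/m),\qquad\text{and so}\qquad|\varphi(t)|\le\exp\{-m^{-1}t^2v(m|t|)\}.\tag{4.1}$$

We also use the Efron–Stein inequality [4, 14]. If $S$ is a square-integrable function of the innovations with values in a Hilbert space, and $S^{(k)}$ is obtained by replacing $\xi_k$ with an independent copy $\xi_k'$, then

$$E\|S-ES\|^2\le\tfrac12\sum_kE\|S-S^{(k)}\|^2 .$$

Consequently, if $u$ has Lipschitz constant $L$,

$$E\Big\|n^{-1}\sum_{j=1}^n\{u(X_j)-Eu(X_j)\}\Big\|^2\le\sigma^2L^2e_n^2,\qquad e_n^2=n^{-2}\sum_k\Big(\sum_{j=1}^n|a_{k-j}|\Big)^2.\tag{4.2}$$

The bound remains true if some of the weights in $X_j$ are set to zero. Note that $e_n\to0$, because $\sum_k|a_ka_{k+j}|\to0$ as $|j|\to\infty$.

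**Proof of Theorem 2.1.** We need the following result of de Branges [1, Theorem 63]. Let $\lambda\ge0$ be uniformly continuous on $\mathbb R$, with $\int\lambda(t)(1+t^2)^{-1}dt=\infty$. If a complex measure $\tau$ satisfies $\int e^{\lambda}\,d|\tau|<\infty$ and its Fourier transform vanishes on a nonempty open interval, then $\tau=0$.

**Lemma 4.1.** *Let $V\ge0$ be bounded and nonincreasing, with $\int_0^\infty V=\infty$. If a finite signed measure $\nu$ vanishes on $I$ and its Fourier transform satisfies $|\hat\nu(t)|\le C\exp\{-t^2V(|t|)\}$, then $\nu=0$.*

*Proof.* For $i\ge0$ put $s_i=\min\{1,2^iV(2^{i+1})\}$. Then $\sum s_i=\infty$, by Cauchy's condensation test. Define an even function $\lambda$, equal to zero on $[0,1]$, by

$$\lambda(t)=s_i\min(t-2^i,\,2^{i+1}-t),\qquad 2^i\le t\le2^{i+1}.$$

It is Lipschitz. On the $i$th interval $\lambda(t)\le2^is_i\le t^2V(t)$, and the integral of $\lambda(t)/t^2$ is at least $s_i/16$.

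Let $h$ be a $C^\infty$ probability density supported in a small neighbourhood of zero. Then $\nu*h$ vanishes on an interval, and $\int e^\lambda|\hat\nu\hat h|<\infty$. De Branges' theorem, applied to $\hat\nu\hat h\,dt$, gives $\nu*h=0$. Now let the support of $h$ shrink. □

*Part (i).* Choose $m$ so that (4.1) holds for both processes. Apply the lemma to $\nu=P-cP'$ with $V(t)=m^{-1}\min\{v(mt),v'(mt)\}$, using (2.1) when the weights coincide. Thus $P=cP'$ everywhere, and $c=1$.

*Part (ii).* The innovations will be symmetric, so we may assume that $a_k\ge0$ and, by rescaling, that $\max a_k=1$. Suppose that $k_0$ weights equal 1, and choose $\theta\in(0,1)$ exceeding all the others. Put $\delta=(1-\theta)/8$. Choose a finite set $\Lambda$ of indices of nonzero weights, including all those equal to 1, with $\sum_{k\notin\Lambda}a_k\le\delta$.

Let $J=\{x:\theta<|x|<1\}$. For a bounded even function $u$ vanishing outside $J$, put $u_k(x)=a_k^{-1}u(x/a_k)$. Write $\delta_0$ for the unit mass at zero. The convolution of the measures $\delta_0+\eta u_k$, $k\in\Lambda$, has the form

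$$\delta_0+\eta\sum_{k\in\Lambda}u_k+\eta^2Q_\eta(u).$$

Here $Q_\eta(u)$ is a finite combination of convolutions of two or more of the $u_k$. The map $Q_\eta$ is bounded and Lipschitz in the supremum norm on $\{\|u\|_\infty\le2\}$, uniformly in $0<\eta\le1$. On $J$ we have $\sum u_k=k_0u$.

For small $\eta$, the map $u\mapsto1_J\{1-\eta Q_\eta(u)/k_0\}$ is therefore a contraction of the set of such functions with $\|u-1_J\|_\infty\le\frac12$. Let $u$ be its fixed point, and give $\xi_k$ the law proportional to $\delta_0+\eta u$. Then $\sum_{k\in\Lambda}a_k\xi_k$ has a constant positive density on $(\theta,1)$.

Now use the innovations $\xi_k+s\zeta_k$, where the $\zeta_k$ are independent of each other and of the $\xi_k$, with a symmetric $C^\infty$ density supported in $[-1,1]$, and $0<s\le\delta/\sum a_k$. The full moving average is $\sum_{k\in\Lambda}a_k\xi_k$ plus an independent variable bounded by $2\delta$. Its density thus equals the same constant on $(\theta+2\delta,1-2\delta)$, for every such $s$. Different values of $s$ give different variances. Finally, rescale the innovations and choose $\mu$ so that this interval covers $I$.

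*Part (iii).* If $\sum|a_k|<\infty$ and the innovations are bounded, all sufficiently large values of $\mu$ produce the same record. Consistent estimation is then impossible.

Suppose that $\sum|a_k|=\infty$. Let $\mathcal P_m$ be the set of probability laws with second moment at most $m$ whose characteristic functions satisfy the second bound in (4.1). These sets are weakly compact and increasing, and their union contains every marginal law $P$. Put

$$\Delta(P,P')=\sup_u\Big|\int u\,d(P-P')\Big|,$$

the supremum being over 1-Lipschitz functions vanishing outside $I$. This pseudometric is weakly continuous, and by Lemma 4.1 it separates the points of $\mathcal P_m$. By compactness there is $\varepsilon_m\in(0,1]$ such that any two members of $\mathcal P_m$ with $\Delta\le\varepsilon_m$ are within Lévy distance $1/m$.

Let $P_n$ be the empirical law of the complete sample, and $\varphi_n$ its characteristic function. Fourier inversion, the Cauchy–Schwarz inequality and (4.2) give

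$$E\Delta(P_n,P)^2\le C\int\frac{E|\varphi_n-\varphi|^2}{1+t^2}\,dt\le C\int\frac{\min(1,\sigma^2t^2e_n^2)}{t^2}\,dt\le C\sigma e_n .$$

Choose $m_n\to\infty$ so slowly that $e_n/\varepsilon_{m_n}^2\to0$. Let $\tilde P$ minimise $\Delta(P_n,\cdot)$, to within $e_n$, over a countable dense subset of $\mathcal P_{m_n}$. This requires only $n$ and the data in $I$. For large $n$ we have $\Delta(\tilde P,P)\le2\Delta(P_n,P)+e_n$, which is at most $\varepsilon_{m_n}$ with probability tending to one. □

**Proof of Theorem 2.2.** Let $\Lambda$ now index the $M=\lceil n^{\varepsilon/2}\rceil$ largest of the $|a_k|$. Put

$$V_j=\sum_{k\in\Lambda}a_k\xi_{k+j},\qquad W_j=X_j-V_j,\qquad\psi(t)=Ee^{itV_0},$$

$$g_n(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\psi(t)\,dt,\qquad f^\circ(x)=\frac1n\sum_{j=1}^ng_n(x-W_j).$$

We show in three lemmas that both estimators are close to $f^\circ$. We may assume that $T\le M^{1/3}$, since the finitely many other values of $n$ are covered by enlarging $C$. Constants depend only on $\varepsilon$, $\kappa$, the weights, an upper bound for $\sigma$, and the integer $m$ in (4.1).

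**Lemma 4.2.** *If $1<b<1/\beta$, then $|\psi(t)|\le Ce^{-|t|^b}$ for $|t|\le M^{1/3}$, and $|\varphi(t)|\le Ce^{-|t|^b}$ for all $t$.*

*Proof.* Choose $s\in(1/\beta,3)$ so close to $1/\beta$ that $2+s(1-2\beta)>b$. For large $|t|$, consider the ranks $k$ between $|t|^s$ and $2|t|^s$. They do not exceed $M$ if $|t|\le M^{1/3}$. By (2.2) they satisfy $a_k^*|t|\le1/m$, and the sum of $(a_k^*t)^2$ over them is $|t|^{2+s(1-2\beta)+o(1)}$. Apply the first bound in (4.1) to these factors. □

Fix $b\in(1,1/\beta)$ with $1-1/b\ge d-\varepsilon$.

Since $\int_{-1/2}^{1/2}p_l^2\le C$, expansion in Legendre polynomials gives $|p_l(z)|\le C^{l+1}(1+|z|)^l$ for complex $z$. By Cauchy's estimates, for each integer $s\ge0$,

$$|\partial_y^sK_N(x,y)|\le C_s(CR)^N,\qquad|x|\le R,\quad y\in\mathbb R.\tag{4.3}$$

**Lemma 4.3.** *For $|x|\le R$ and all real $y$,*

$$|EK_N(x,V_0+y)-g_n(x-y)|\le(CR)^N\{n^{-1}+N^{-(d-\varepsilon)N}\}.$$

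*Proof.* Put $k(t)=\int K_N(x,z)e^{-itz}dz$. By (4.3), $|k(t)|\le C_s(CR)^N(1+|t|)^{-s}$. Fourier inversion gives

$$EK_N(x,V_0+y)-\int K_N(x,z)g_n(z-y)\,dz=\frac1{2\pi}\int_{|t|>T}k(t)e^{ity}\psi(t)\,dt.$$

Use Lemma 4.2 on $T<|t|\le M^{1/3}$, and a large fixed $s$ on $|t|>M^{1/3}$. The right-hand side is then at most $(CR)^N/n$ in modulus.

Lemma 4.2 also gives

$$\frac{\sup|g_n^{(N)}|}{N!}\le\frac C{N!}\int|t|^Ne^{-|t|^b}dt\le C^NN^{-(d-\varepsilon)N}.$$

Thus $z\mapsto g_n(z-y)$ differs from its Taylor polynomial of degree $N-1$ at zero by at most $C^NN^{-(d-\varepsilon)N}|z|^N$. The kernel $K_N$ reproduces that polynomial, and vanishes for $|z|\ge1$. Hence, by (4.3),

$$\Big|\int K_N(x,z)g_n(z-y)\,dz-g_n(x-y)\Big|\le(CR)^NN^{-(d-\varepsilon)N}.\qquad\square$$

**Lemma 4.4.** *Let $u$ have Lipschitz constant $L$, and put $\bar u(y)=Eu(V_0+y)$. Then*

$$E\Big[\sum_{j=1}^n\{u(X_j)-\bar u(W_j)\}\Big]^2\le nML^2\operatorname{var}(X_0).$$

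*Proof.* Define $D_jY=Y-E(Y\mid\xi_k,\ k\notin\Lambda+j)$. By independence, the $D_j$ are commuting orthogonal projections in $L^2$. The $j$th summand is $D_ju(X_j)$, and

$$|\langle D_iu(X_i),D_ju(X_j)\rangle|=|\langle D_ju(X_i),D_iu(X_j)\rangle|\le\tfrac12\|D_ju(X_i)\|^2+\tfrac12\|D_iu(X_j)\|^2 .$$

Now $\|D_ju(X_i)\|^2$ is an expected conditional variance, and is at most $L^2\sigma^2\sum_{k\in\Lambda}a_{k+j-i}^2$. Its sum over $j$ is at most $ML^2\operatorname{var}(X_0)$. Sum over $i$. □

Apply Lemma 4.4 to $u=K_N(x,\cdot)$, and use (4.3) and Lemma 4.3. This yields

$$\sup_{|x|\le R}E\{\tilde f(x)-f^\circ(x)\}^2\le(CR)^{2N}\{M/n+N^{-2(d-\varepsilon)N}\}.\tag{4.4}$$

For the kernel of $\hat f$ we have $L\le T^2$, and $\bar u(y)=g_n(x-y)$ exactly. Therefore

$$\sup_xE\{\hat f(x)-f^\circ(x)\}^2\le CT^4M/n.\tag{4.5}$$

These two bounds prove (2.3). Under (2.4), $(CR_n)^{2N}=n^{o(1)}$ and $N\log N/\log n\to\infty$, which gives the last assertion. □

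**Proof of Theorem 2.3.** Keep the preceding notation, with $\varepsilon<\min(d,1-\alpha)$. Let $\|\cdot\|$ be the norm of the Sobolev space $H^1(\mathbb R)$, which dominates both the $L^2$ and the supremum norms. Put $G(y)=g_n(\cdot-y)\in H^1$, so that $f^\circ=n^{-1}\sum G(W_j)$.

The Fourier transform of $Ef^\circ$ is $\varphi1_{[-T,T]}$. Hence Lemma 4.2 gives

$$\|Ef^\circ-f\|=O(n^{-1}),\qquad\sup_y\{\|G'(y)\|+\|G''(y)\|\}\le C.\tag{4.6}$$

Since $e^{it\mu}\psi(t)\to\varphi(t)$, dominated convergence also shows that $G'(\mu)\to-f'$ in $H^1$.

Let $S=n^{-1}\sum_j\{G(W_j)-G'(\mu)W_j\}$. By (4.6), $\|G'(y)-G'(\mu)\|\le C\min(1,|y-\mu|)$, and so

$$\|S-S^{(k)}\|\le\frac Cn\sum_{j=1}^n|a_{k-j}|\,U_{jk},\qquad U_{jk}=|\xi_k-\xi_k'|\min\{1,|W_j-\mu|+|W_j^{(k)}-\mu|\}.$$

For each $z>0$,

$$EU_{jk}^2\le E\big[(\xi_0-\xi_0')^2;\,|\xi_0-\xi_0'|>z\big]+4z^2\operatorname{var}(W_0).$$

As $\operatorname{var}(W_0)\to0$, it follows that $\sup_{j,k}EU_{jk}^2\to0$. The Minkowski and Efron–Stein inequalities now give $E\|S-ES\|^2=o(e_n^2)$.

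The number $\sigma e_n$ is the standard deviation of the sample mean for the weights $|a_k|$. Because the negative weights are summable, $\sigma e_n\le\{\operatorname{var}(\bar X)\}^{1/2}+Cn^{-1/2}$. Also, the mean $\bar V$ of $V_1,\dots,V_n$ satisfies

$$\operatorname{var}(\bar V)\le\sigma^2n^{-1}\Big(\sum_{k\in\Lambda}|a_k|\Big)^2\le CM/n.$$

Since $f^\circ-Ef^\circ=S-ES+G'(\mu)(\bar X-\mu-\bar V)$, we conclude that

$$E\|f^\circ-f+(\bar X-\mu)f'\|^2=o\{\operatorname{var}(\bar X)\}.$$

Combining this with (4.4) or (4.5), and noting that $R_n=n^{o(1)}$, we obtain (2.5) and (2.6) for both estimators. □

**Proof of Theorem 3.1.** On $\mathcal G_A$ the variance is bounded, and a third-order Taylor expansion of $\chi$ shows that a single $m$ serves in (4.1). Thus (4.4) and (4.6) hold uniformly. By (3.1), $e_n^2=O(n^{2d-1})$, so (4.2) and (4.6) give $E\|f^\circ-f\|^2=O(n^{2d-1})$.

With $R=(\log n)^\gamma$ and $N$ as in Remark 3.1,

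$$(CR)^{2N}=n^{\gamma/d+o(1)},\qquad N^{-2(d-\varepsilon)N}=n^{-1+\varepsilon/d+o(1)}.$$

Part (i) follows from (4.4), since $\varepsilon$ is arbitrary.

For part (ii) we add rare large jumps to the innovations. Their density carries an oscillating perturbation, as in lower bounds for deconvolution [5]. The oscillation is visible in $f$. It is almost invisible in the record, because each jump pushes the observations that are most informative about it out of the window.

Put $\ell=\log n$, and call a quantity *negligible* if it is $O(n^{-K})$ for every $K$. We may assume that $\gamma<1$, since the risk increases with $\gamma$. We may also assume that $\max a_k=1$, since rescaling changes the window and the range of integration only by constant factors.

*Step (i): A base distribution.* Let $q=1/d>2$, whose conjugate exponent is $1/\beta$. There is a nonzero entire function $F$ with

$$|F(x+iy)|\le C\exp(-c|x|^q+C|y|^q);$$

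this is the nontriviality of the Gelfand–Shilov space $S_{1/q}^{1-1/q}$ [6, Chap. IV, Sects. 7–8]. Replacing $F(z)$ by $F(x_0+z)F(x_0-z)$, where $x_0$ is real and $F(x_0)\ne0$, we may take $F$ to be even. After rescaling, the entire function $g(z)=F(z)\overline{F(\bar z)}$ restricts to an even probability density of variance 1. Let $\zeta=(\zeta_k)$ be independent variables with this density, and set $A_0=\max(3,E\zeta_0^4+1)$.

The function $\Gamma(y)=\int|F(x+iy)|^2dx$ is smooth and even, and $\Gamma(0)=1$. By the Cauchy–Schwarz inequality and the bound on $F$,

$$\int|g(x+iy)|\,dx\le\Gamma(y)\le\exp\{C(y^2+|y|^q)\}.\tag{4.7}$$

Shifting the contour of integration shows that the characteristic function $\chi_0$ of $g$ satisfies

$$|\chi_0(t)|\le C\exp(-c|t|^{1/\beta}).\tag{4.8}$$

Since $\sqrt g=|F|$ belongs to $H^1$, subadditivity of the squared Hellinger distance gives

$$d_{TV}(\zeta+h,\zeta)\le C\|h\|_2\tag{4.9}$$

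for every square-summable sequence $h$. Here $d_{TV}$ is the total variation distance between the laws.

Put $Z_j=\sum_ka_{k-j}\zeta_k$. The tails of $g$ give $\log Ee^{t\zeta_0}\le C\min(t^2,|t|^{1/\beta})$. If $1/\beta<p<2$, then $\sum a_k^p<\infty$, and hence

$$Ee^{tZ_0}\le e^{C|t|^p},\qquad P(|Z_0|>x)\le2\exp(-cx^{p/(p-1)}).\tag{4.10}$$

*Step (ii): Two innovation laws.* Set

$$\tau=\frac{\gamma-d}4,\quad\theta=\frac{\tau(2-1/\beta)}5,\quad S=\ell^{\,d+3\tau},\quad\delta=\ell^{-2\theta},\quad\Omega=\ell^{\,\beta-\theta},\quad\eta=\exp(-\ell^{\,1-\theta/2}).$$

Choose $p$ so close to $1/\beta$ that $p(\beta-\theta)\le1-\theta$ and $(d+\tau)p/(p-1)>1$. Then $P(|Z_0|>\ell^{\,d+\tau})$ is negligible.

The characteristic function $\varphi_0$ of $Z_0$ is entire, with $\varphi_0(0)=1$ and $|\varphi_0(z)|\le e^{C|z|^p}$. Apply the two-constants theorem in the disc $|z|<3\Omega$ slit along $[\Omega,2\Omega]$. The harmonic measure of the slit at zero is positive and does not depend on $\Omega$. So there is $\omega\in[\Omega,2\Omega]$ with

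$$|\varphi_0(\omega)|\ge\exp(-C\ell^{\,1-\theta}).\tag{4.11}$$

Let $U^\pm$ have the law obtained by restricting the measure

$$(1\pm\cos\omega u)\,\delta g(\delta u)\,du\tag{4.12}$$

to $|u|\le S/2$ and normalising. This law differs from (4.12) by a negligible amount in total variation. Indeed, (4.12) has total mass $1\pm\chi_0(\omega/\delta)$, with $\omega/\delta\ge\ell^{\,\beta+\theta}$. Its mass outside the interval is at most $2P(|\zeta_0|>\delta S/2)$, with $\delta S\ge\ell^{\,d+\tau}$.

Put $Y^\pm=S+U^\pm$. Both variables lie in $[S/2,3S/2]$ and have mean $S$. Take $\mu=0$ and

$$\xi_k^\pm=\zeta_k+J_k^\pm,\qquad J_k^\pm=B_kY_k^\pm-\eta S,$$

where the $B_k$ are Bernoulli$(\eta)$, the $Y_k^\pm$ are copies of $Y^\pm$, and all the variables are independent. Since $\eta S^4\to0$, both processes belong to $\mathcal G_A$ for large $n$. Denote their marginal densities by $f_\pm$ and their characteristic functions by $\varphi_\pm$.

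*Step (iii): Separation of the densities.* Let $j_\pm$ be the characteristic function of $J_0^\pm$. As $|j_\pm(t)-1|\le2\eta S^2t^2$,

$$\prod_kj_+(a_k\omega)-\prod_kj_-(a_k\omega)=\sum_k\{j_+(a_k\omega)-j_-(a_k\omega)\}+O(\eta^2S^4\omega^4).$$

By (4.12), up to a negligible error that is uniform in $t$,

$$\eta^{-1}\{j_+(t)-j_-(t)\}=e^{it(1-\eta)S}\Big\{\chi_0\Big(\frac{t-\omega}\delta\Big)+\chi_0\Big(\frac{t+\omega}\delta\Big)\Big\}.$$

The terms with $a_k=1$ are identical and have modulus $\eta\{1+o(1)\}$. The other weights are bounded away from 1, so by (4.8) their terms are uniformly negligible. Each is also at most $CS^2\omega^2a_k^2$. The inequality $\min(x,y)\le x^{1-p/2}y^{p/2}$ and the convergence of $\sum a_k^p$ show that their sum is negligible. Together with (4.11), this gives for large $n$

$$\int|f_+-f_-|\ge|\varphi_+(\omega)-\varphi_-(\omega)|\ge\tfrac12\eta|\varphi_0(\omega)|\ge\eta^2.$$

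We next localise this difference. For either sign and all real $t$,

$$\log Ee^{tJ_0}\le\eta E(e^{tY}-1-tY).\tag{4.13}$$

With $\lambda=(3S)^{-1}\log(1/\eta)$, it follows that

$$\sum_k\log Ee^{\pm\lambda a_kJ_0}\le C\eta^{1/2}(\log\eta)^2\to0 .$$

Hence $P(|\sum a_kJ_k|>10S)\le3\eta^{10/3}$ for large $n$. By (4.10), both densities therefore give mass $o(\eta^2)$ to $|x|>\ell^\gamma$. The Cauchy–Schwarz inequality now yields

$$\int_{|x|\le\ell^\gamma}(f_+-f_-)^2\ge\frac{\eta^4}{8\ell^\gamma}=n^{-o(1)}.\tag{4.14}$$

*Step (iv): Indistinguishability of the records.* By (3.1) and Parseval's identity, every real square-summable sequence $u$ can be written as

$$u_j=\sum_la_{l-j}h_l\qquad\text{with }h\text{ real and }\|h\|_2\le C\|u\|_2.\tag{4.15}$$

First delete the terms $J_k$ with $|k|>n_1=n^{2/(2\beta-1)}$. Their contribution to $(X_1,\dots,X_n)$ has expected squared norm at most $Cn\,n_1^{1-2\beta}\to0$. Conditioning on the jumps and using (4.15) and (4.9), we see that the deletion changes the law of the sample by $o(1)$ in total variation.

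Now change the remaining $Y_k^+$ to $Y_k^-$, one at a time. There are polynomially many changes, so it suffices to show that each has a uniformly negligible effect on the law of the record. For the change at $k$ we may condition on $B_k=1$. Then

$$X_j=Z_j+a_{k-j}Y_k+Q_j,\qquad Q_j=\sum_{l\ne k,\ |l|\le n_1}a_{l-j}J_l-a_{k-j}\eta S,$$

and $Q=(Q_j)$ is independent of $(\zeta,Y_k)$.

For $t\le0$, the right-hand side of (4.13) is at most $2\eta S^2t^2$. Since the weights are nonnegative, $P(Q_j<-2)\le\exp\{-c/(\eta S^2)\}$, which is negligible. Thus, outside an event of negligible probability, every $j\le n$ with $a_{k-j}\ge\ell^{-\tau}$ satisfies

$$X_j\ge\tfrac12\ell^{\,d+2\tau}-\ell^{\,d+\tau}-2>\sup I .$$

We may therefore declare these observations to lie above the window.

Put $u_j=a_{k-j}1\{a_{k-j}<\ell^{-\tau}\}$. By (3.1), $\|u\|_2^2\le C\ell^{-\tau(2-1/\beta)}=C\ell^{-5\theta}$. So the sequence $h$ in (4.15) has $\|h\|_2\le\delta$ for large $n$. The modified record is a function of $Q$ and $\zeta+Y_kh$. It remains to bound $d_{TV}(\zeta+U^+h,\,\zeta+U^-h)$.

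It is enough to do this uniformly over finite sets of coordinates $l$. On such a set, up to a negligible error in $L^1$, the difference of the two densities is

$$2\operatorname{Re}\int e^{i\omega z}\,\delta g(\delta z)\prod_lg(x_l-zh_l)\,dz .$$

The integrand is entire and decays rapidly in horizontal strips. Move the contour to $\operatorname{Im}z=y=\ell^{\,d}/\delta$, take absolute values, and integrate over the $x_l$. By (4.7), the result is at most

$$2e^{-\omega y}\,\Gamma(\delta y)\prod_l\Gamma(yh_l)\le2\exp(-\ell^{\,1+\theta}+C\ell).$$

Here we have used $\omega y\ge\ell^{\,1+\theta}$, $\sum(yh_l)^2\le\ell^{\,2d}$ and $\sum|yh_l|^q\le\ell$. The bound is negligible, as required.

The laws of the two records are therefore $o(1)$ apart in total variation. Le Cam's two-point bound [15, Chap. 2] and (4.14) give

$$\mathcal R_n(\gamma)\ge\frac{1-o(1)}8\int_{|x|\le\ell^\gamma}(f_+-f_-)^2\ge n^{-o(1)}.\qquad\square$$
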